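\documentclass[10pt]{article}
\usepackage{fullpage,times,amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{assum}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\Hub}{\mathrm{Hub}}
\allowdisplaybreaks

\title{The Cost of Reducing Non-IID Federated Bilevel Learning\\ to Single-Level Training}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Federated bilevel algorithms are built on the premise that ordinary federated training cannot solve a nested problem. This leaves open whether a better choice of client losses, possibly with auxiliary variables, would make it sufficient. We determine the cost of every such reduction up to a logarithmic factor. In a \emph{run}, each client forms an arbitrary Lipschitz loss from its own data, and a solver globally minimizes the average loss to accuracy $\tau$. We prove that in a large federation, $J$ adaptive runs cannot guarantee $\E\|\nabla\Phi\|^2$ below order $(J\log(2J/\tau))^{-4/3}$, even at condition number $2$. A one-shot reformulation therefore needs exponentially small $\tau$. A matching algorithm finds an $\epsilon$-stationary point with $\mathcal O(\epsilon^{-3/4})$ runs, compared with the $\mathcal O(\epsilon^{-1})$ outer iterations of hypergradient descent. If $\tau$ may not depend on the dimension, the optimal number of runs is $\tilde\Theta(\epsilon^{-1})$. Finally, one run suffices once a loss may depend on two sampled clients.
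\end{abstract}

\section{Introduction}

Federated learning has a large collection of methods for minimizing an average of client losses, starting with FedAvg \citep{mcmahan}. Hyperparameter tuning and representation learning lead instead to the federated bilevel problem
\begin{align}\label{objective}
&\min_{x\in\R^p}\ \Phi(x)=f(x,y^*(x)):=\frac1m\sum_{i=1}^m f_i(x,y^*(x))\nonumber\\
&\ \ \text{s.t.}\quad y^*(x)=\argmin_{y\in\R^q}\ g(x,y):=\frac1m\sum_{i=1}^m g_i(x,y),
\end{align}
in which client $i$ holds $(f_i,g_i)$. Since $y^*$ depends on all clients, no client can evaluate its own term of $\Phi$.

\citet{huang} observed that this prevents the direct use of FedAvg. Their algorithm FedMBO obtains a linear speedup under partial participation by relaying vectors along chains of sampled clients. It takes a single step in $x$ per outer iteration, because further steps would need global information. However, the failure of FedAvg on the given losses says nothing about other losses. Bilevel programs have many single-level reformulations, and one that split into client losses would make the single-level methods available at once. This raises the following question.
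\begin{itemize}
\item \emph{Can a non-i.i.d.\ federated bilevel problem be solved by ordinary federated training on suitably designed losses? If one training run is not enough, how many are needed?}
\end{itemize}

\begin{table}[t]
\caption{Number of single-level runs needed for $\E\|\nabla\Phi\|^2\le\epsilon$ in a large federation, at a fixed condition number.}\label{tab}
\begin{center}\small
\begin{tabular}{lccc}
\toprule
Clients per loss & Solver accuracy $\tau$ & Upper bound & Lower bound\\
\midrule
One & $\mathrm{poly}(\epsilon)$, any dimension & $\mathcal O(\epsilon^{-1})$ (hypergradient descent) & $\tilde\Omega(\epsilon^{-1})$ (Theorem~\ref{thm:lower})\\
One & $\mathrm{poly}(\epsilon)/p$ & $\mathcal O(\epsilon^{-3/4})$ (Theorem~\ref{thm:upper}) & $\tilde\Omega(\epsilon^{-3/4})$ (Theorem~\ref{thm:lower})\\
Two & $\mathrm{poly}(\epsilon)$, any dimension & $1$ (Theorem~\ref{thm:pair}) & $1$\\
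\bottomrule
\end{tabular}
\end{center}
\end{table}

\noindent\textbf{Our contributions.} We answer both questions (see Table~\ref{tab}).
\begin{itemize}
\item Our main result is a lower bound for all reductions. The losses may be nonconvex, may use auxiliary variables and unlimited local computation, and are minimized globally. At polynomial accuracy, $\tilde\Omega(\epsilon^{-3/4})$ sequential runs are still necessary. A single run needs accuracy $\exp(-\Omega(\epsilon^{-3/4}))$. To our knowledge, these are the first lower bounds on reductions of \eqref{objective} to single-level training.
\item We match this bound with a method that solves the lower-level problem $\mathcal O(\epsilon^{-3/4})$ times. Between these solves it trains $x$ on an ordinary average of client losses, so local updates of $x$ are possible. Its accuracy requirement depends on $p$, and we prove that some dependence on the dimension is unavoidable.
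\item We show that the obstruction disappears for losses that depend on two clients. With one more derivative, \eqref{objective} reduces exactly to a smooth minimization problem over pairs of clients, on which plain minibatch SGD has a linear speedup.
\end{itemize}

\subsection{Related Work}

\textbf{Federated bilevel optimization}: FedNest \citep{fednest} and FedMBO \citep{huang} use nested loops. SimFBO \citep{simfbo} and FedMSA \citep{fedmsa} update several coupled sequences, including locally. None of these methods minimizes a fixed average of client losses, and their bounds on the number of outer iterations are at least of order $\epsilon^{-1}$. Recent lower bounds for bilevel problems \citep{chen,pan} count local derivative queries. They do not constrain a global solver, which finishes a single-level nonconvex problem in one call.

\medskip\noindent\textbf{Single-level reformulations}: Value-function penalties give a minimax problem \citep{kwon}. The penalty $f+\Lambda\|\nabla_yg\|^2$ \citep{mehra} gives a minimization problem, but it is not an average of client losses. Theorem~\ref{thm:pair} combines this penalty and the exact augmented Lagrangian of \citet{dipillo} with double sampling \citep{baird}. Our addition there is a truncation that makes the constants global. The algorithm of Theorem~\ref{thm:upper} uses a linearized response \citep{bae} and an adjoint correction \citep{pierce}, which has appeared in trust-region methods for PDE-constrained problems \citep{keil}. Its iteration count arises as in \citet{nesterov}, although $\Phi$ need not have a Lipschitz Hessian here.

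\medskip\noindent\textbf{Property elicitation}: The closest lower bounds concern which statistics are minimizers of an expected loss \citep{lambert,frongillo}. \citet{casalaina} showed that losses of several observations can greatly reduce the required dimension. \citet{osokin} studied the accuracy needed by convex surrogates in structured prediction. Our bounds concern arbitrary approximate minimization and allow adaptive calls. The proof uses the classical concavity of the optimal risk in the distribution. The hard instances borrow the hidden paths of \citet{vavasis} and \citet{hubacek}, and the chain of \citet{carmon}.

\section{Definitions and Assumptions}

The symbols $c,C$ denote positive absolute constants that may change between occurrences, and $\epsilon,\tau\in(0,1]$. Norms are Euclidean or operator norms. Clients know their own functions exactly. Assumptions~\ref{a1} to~\ref{a3} are the conditions that \citet{huang} place on these functions, with normalized constants.

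\begin{assum}[Lipschitz properties]\label{a1}
For every $i$, the maps $f_i,\nabla f_i,\nabla g_i,\nabla^2g_i$ are $1$-Lipschitz.
\end{assum}
\begin{assum}[Strong convexity]\label{a2}
Every $g_i(x,\cdot)$ is $\kappa^{-1}$-strongly convex.
\end{assum}
\begin{assum}[Bounded heterogeneity]\label{a3}
For every $i$, $\|\nabla g_i-\nabla g\|\le1$ everywhere.
\end{assum}
\begin{assum}[Initialization]\label{a4}
$\Phi(0)-\inf\Phi\le\Delta$ for some $\Delta\ge1$, and $\|y^*(0)\|\le1$.
\end{assum}
The next assumption is used only where it is named.
\begin{assum}[Additional smoothness]\label{a5}
For every $i$, the maps $\nabla^2f_i$ and $\nabla^3g_i$ are $1$-Lipschitz.
\end{assum}

\begin{definition}
An output $x$ is $\epsilon$-stationary if $\E\|\nabla\Phi(x)\|^2\le\epsilon$.
\end{definition}

\begin{definition}\label{def:run}
A $(D,\tau)$-\emph{run} consists of a nonempty compact subset $\cW$ of the unit ball of $\R^D$ and a rule that turns any triple $(i,f_i,g_i)$ into a $1$-Lipschitz loss $\ell_i:\cW\to\R$. A \emph{solver} answers with some $w\in\cW$ such that
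\[
\bar\ell(w)\le\min_{\cW}\bar\ell+\tau,\qquad \bar\ell:=\frac1m\sum_{i=1}^m\ell_i .
\]
A $J$-\emph{run method} chooses $J$ such runs in sequence and then outputs a point. It may be randomized, and it learns about the clients only through the answers. Its guarantees must hold for every solver.
\end{definition}

The normalization only fixes the scale. Minimizing $G$-Lipschitz losses on a ball of radius $R$ to error $\delta$ is a run with $\tau=\delta/(GR)$. When designing a run we check the Lipschitz bound for the actual clients, and assign the zero loss to any triple that violates it. Parallel runs are covered too: averaging $k$ losses over the rescaled product domain gives one $(kD,\tau/k)$-run. By Lemma~\ref{lem:reg}, a run can also find a stationary point of a smooth average loss.

We fix a smooth function $S$ with $S=0$ on $(-\infty,0]$, $S=1$ on $[1,\infty)$ and $S'>0$ on $(0,1)$. In any dimension, let
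\[
\Pi_R(v)=\big(1-S(\|v\|^2/R^2-1)\big)v,\qquad
\Hub_R(v)=\begin{cases}\|v\|^2/2,&\|v\|\le R,\\ R\|v\|-R^2/2,&\|v\|>R.\end{cases}
\]
Then $\Pi_R(v)=v$ for $\|v\|\le R$, $\|\Pi_R\|\le\sqrt2R$, and $\|\nabla^k\Pi_R\|\le CR^{1-k}$ for $k\le4$. The gradient of $\Hub_R$ is the projection onto the ball of radius $R$.

\section{Algorithms}

Both of our reductions start from the client Lagrangians
\[
\cL_i(x,y,v)=f_i(x,y)-\langle v,\nabla_yg_i(x,y)\rangle,\qquad \cL=\frac1m\sum_i\cL_i .
\]
With all derivatives taken at $(x,y^*(x))$, the Jacobian of $y^*$ and the adjoint vector are
\[
Z^*(x)=-[\nabla^2_{yy}g]^{-1}\nabla^2_{yx}g,\qquad v^*(x)=[\nabla^2_{yy}g]^{-1}\nabla_yf .
\]

\subsection{Client Losses for Upper-level Updates}

Given estimates $\hat y,\hat Z,\hat v$ of $y^*(x),Z^*(x),v^*(x)$, client $i$ can form
\begin{equation}\label{eq:model}
\hat\Phi_i(x')=\cL_i\big(x',\,\hat y+\hat Z(x'-x),\,\hat v\big).
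\end{equation}
Let $\hat\Phi$ be the average of these functions. The linearized response has a second-order error, and the frozen adjoint has a first-order error. In $\hat\Phi$ the two errors multiply, so the model is accurate to third order (Proposition~\ref{prop:model}).

\subsection{Entire Procedure}

Algorithm~\ref{alg} computes the estimates with two strongly convex runs. A third run trains $x$ on \eqref{eq:model} inside a trust region. A long step decreases $\Phi$, and a short step certifies stationarity.

\begin{algorithm}[h]
\caption{Bilevel Learning by Single-Level Runs}\label{alg}
\begin{algorithmic}[1]
\STATE Set $\delta=\sqrt\epsilon$, $R=\sqrt{\delta/(7100\kappa^5)}$, $x=0$, $\hat y=0$
\LOOP
\STATE \textbf{Run 1:} use the losses $g_i(x,\cdot)$ on the unit ball around $\hat y$, and replace $\hat y$ by the answer
\STATE \textbf{Run 2:} use the losses $\frac12\langle U,\nabla^2_{yy}g_i\,U\rangle-\langle U,[-\nabla^2_{yx}g_i,\ \nabla_yf_i]\rangle$, with derivatives at $(x,\hat y)$, on $\{U\in\R^{q\times(p+1)}:\|U\|_F\le\kappa\sqrt{p+1}\}$, and call the answer $[\hat Z,\hat v]$
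\STATE \textbf{Run 3:} use the losses $\hat\Phi_i(x')+\frac{\delta}{4R}\|x'-x\|^2$ on $\{\|x'-x\|\le R\}$, and call the answer $x^+$
\STATE \textbf{if} $\|x^+-x\|<R/2$ \textbf{then} return $x^+$ \textbf{else} set $x=x^+$
\ENDLOOP
\end{algorithmic}
\end{algorithm}

\subsection{A Loss for Pairs of Clients}

If two clients may share a loss, no outer loop is needed. For $w=(x,y,v)$ let
\[
\bar v=\Pi_{3\kappa}(v),\qquad a_i=\nabla_yg_i(x,y),\qquad b_i=\nabla_y\cL_i(x,y,\bar v).
\]
With $R_0=3\kappa+1$, $\Lambda_1=C\kappa^4$ and $\Lambda_2=C$ for a large constant $C$, define
\begin{align}\label{eq:pair}
F_{ij}(w)={}&f_i(x,y)-\langle\bar v,\Pi_{R_0}(a_i)\rangle+\tfrac12\langle b_i,b_j\rangle\nonumber\\
&+\Lambda_1\Big[\Hub_{R_0}\Big(\frac{a_i+a_j}2\Big)-\frac{\|a_i-a_j\|^2}8\Big]+\frac{\Lambda_2}2(\|v\|-2\kappa)_+^2 .
\end{align}
After exchanging $(a_i,b_i)$ and $(a_j,b_j)$, the two clients can compute their parts of $\nabla F_{ij}$ locally.

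\section{Main Results}\label{sec:main}

The lower bound rests on a search problem. Let $N=2^T$, and suppose that the functions of each client are determined by a \emph{type} $\xi\in\{\pm1\}^{\{0,\dots,N\}}$. A federation has \emph{frontier} $t\in\{0,\dots,N-1\}$ if its mean type $\theta$ satisfies
\[
|\theta_k|=1\ \text{ for }k\le t,\qquad \theta_k=0\ \text{ for }k>t .
\]
Thus the clients agree up to coordinate $t$ and split evenly afterwards. The first proposition shows that one run reveals only about $\log(J/\tau)$ binary digits of $t$.

The proposition also covers a fixed randomized procedure that sees only $\bar\ell$. Given $\beta\ge1$ and a probability measure $\nu$ on $\cW$ chosen by the method, the \emph{Gibbs solver} samples $w$ with density proportional to $e^{-\beta\bar\ell}$ with respect to $\nu$. If $\nu$ is uniform on a minimal $\tau/2$-net and $\beta=2D\tau^{-1}\log(5/\tau)$, its expected error is at most $\tau$.

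\begin{proposition}\label{prop:frontier}
Let $M\ge80J/\tau$ be a power of two, let $N=4M^J$, and let $m\ge CD\tau^{-2}\log(2J/\tau)$ be even. For every $J$-run method that outputs a guess of the frontier, there are a federation of $m$ clients with a frontier and a solver for which the guess is correct with probability less than $1/2$. The same conclusion holds for the Gibbs solver if instead $M\ge800\beta J^2$ and $m\ge CD(\beta J)^2\log(2\beta J)$.
\end{proposition}

The second proposition builds bilevel problems in which every approximate stationary point reveals the frontier.

\begin{proposition}\label{prop:embed}
For every $T\ge1$ there are maps $\xi\mapsto(f^\xi,g^\xi)$ and $x\mapsto\hat t(x)$ with the following properties. Every federation with frontier $t$ satisfies Assumptions~\ref{a1} to~\ref{a4} with $\kappa=2$ and $\Delta=1$, and
\[
\|\nabla\Phi(x)\|^2<cT^{-\alpha}\quad\Longrightarrow\quad\hat t(x)=t .
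\]
This can be achieved in each of the following cases:
\begin{enumerate}
\item[(a)] $\alpha=4/3$, $p=T+1$ and $q\le C\log(2T)$;
\item[(b)] $\alpha=8/3$, with the dimensions of (a) and with Assumption~\ref{a5};
\item[(c)] $\alpha=1$ and $p,q\le2^{T+1}$.
\end{enumerate}
\end{proposition}

Together they give our main theorem.

\begin{theorem}\label{thm:lower}
Fix $J\ge1$ and $\tau$. There are dimensions $p,q\le CJ\log(2J/\tau)$ such that the following holds for every $D$ and every even $m\ge CD\tau^{-2}\log(2J/\tau)$. For every $J$-run method, there are a solver and a problem \eqref{objective} satisfying Assumptions~\ref{a1} to~\ref{a4} with $\kappa=2$ and $\Delta=1$, on which the output obeys
\[
\E\|\nabla\Phi(x)\|^2\ge\frac{c}{\big(J\log(2J/\tau)\big)^{4/3}} .
\]
If Assumption~\ref{a5} is also imposed, the bound holds with exponent $8/3$. If $p,q$ are unrestricted, it holds with exponent $1$. All three statements hold for the Gibbs solver, with $\beta$ in place of $1/\tau$, for even $m\ge CD(\beta J)^2\log(2\beta J)$.
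\end{theorem}

A federated solver with $n$ clients per round and $K$ rounds typically has an error guarantee that is polynomial in $1/(nK)$. By Theorem~\ref{thm:lower}, a bounded number of such guarantees cannot certify a bilevel error below order $(\log nK)^{-4/3}$ in a large federation. FedMBO, by comparison, has leading term $1/\sqrt{nK}$.

\begin{remark}
Some condition of the form $m\gg D$ is necessary. If $w$ may contain a block $r_i$ for every client, subject to $\sum_ir_i=0$, then minimizing the average of $f_i+\Lambda\|\nabla_yg_i-r_i\|^2$ over these blocks gives $f+\Lambda\|\nabla_yg\|^2$. Theorem~\ref{thm:lower} concerns the regime of partial participation, where a sample of the clients is enough to train the model.
\end{remark}

\begin{remark}
Theorem~\ref{thm:lower} limits what follows from a solver's guarantee, or from its Gibbs equilibrium. It is not a communication lower bound. The trajectory of a particular optimizer from a prescribed starting point can carry more information than its final loss certifies \citep{abbe}.
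\end{remark}

We next show that the exponents $4/3$ and $1$ are sharp.

\begin{proposition}\label{prop:model}
Suppose Assumptions~\ref{a1} and~\ref{a2} hold and $R\le\kappa^{-2}$. If $\|\hat y-y^*(x)\|\le R^2$, $\|\hat Z-Z^*(x)\|\le R$ and $\|\hat v-v^*(x)\|\le R$, then for all $\|x'-x\|\le R$,
\[
|\hat\Phi(x')-\Phi(x')|\le71\kappa^5R^3,\qquad\|\nabla\hat\Phi(x')-\nabla\Phi(x')\|\le71\kappa^5R^2 .
\]
\end{proposition}

\begin{theorem}\label{thm:upper}
Suppose Assumptions~\ref{a1} to~\ref{a4} hold. With $D=(p+1)q$ and $\tau=p^{-1}(\epsilon/(2\kappa))^C$, Algorithm~\ref{alg} returns an $\epsilon$-stationary point after $\mathcal O(\kappa^{5/2}\Delta\epsilon^{-3/4})$ runs. With $D=\max\{p,q\}$ and $\tau=(\epsilon/(2\kappa))^C$, hypergradient descent does so after $\mathcal O(\kappa^3\Delta\epsilon^{-1})$ runs.
\end{theorem}

The upper bound does not need global nonconvex optimization. From Run 3, the proof uses only that the loss has not increased by much and that a short step ends near stationarity; see \eqref{eq:weak}.

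\begin{corollary}\label{cor}
Let $\kappa=2$ and $\Delta=1$, and let $\epsilon$ be small. Consider methods that find an $\epsilon$-stationary point under Assumptions~\ref{a1} to~\ref{a4} for every $m$, with $D$ independent of $m$.
\begin{enumerate}
\item[(i)] On problems with $p,q\le1/\epsilon$, a one-run method needs $\tau\le\exp(-c\epsilon^{-3/4})$.
\item[(ii)] On the same problems, with $\tau=\epsilon^C$ for a large fixed $C$, the optimal number of runs is $\Omega(\epsilon^{-3/4}/\log(1/\epsilon))$ and $\mathcal O(\epsilon^{-3/4})$.
\item[(iii)] With this $\tau$ and unrestricted $p,q$, it is $\Omega(\epsilon^{-1}/\log(1/\epsilon))$ and $\mathcal O(\epsilon^{-1})$.
\end{enumerate}
\end{corollary}

Finally, define a \emph{pair run} as in Definition~\ref{def:run}, with losses $\ell_{ij}$ that depend on clients $i$ and $j$ and with $\bar\ell=m^{-2}\sum_{i,j}\ell_{ij}$.

\begin{theorem}\label{thm:pair}
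Under Assumptions~\ref{a1} to~\ref{a4}, one pair run with $D=p+q$ and $\tau=(\epsilon/(2\kappa\Delta))^C$ finds an $\epsilon$-stationary point. If Assumption~\ref{a5} also holds, then the losses \eqref{eq:pair} and their average $F$ satisfy
\[
\|\nabla\Phi(x)\|\le C\kappa^3\|\nabla F(x,y,v)\|\qquad\text{for all }(x,y,v).
\]
In addition, each $\nabla F_{ij}$ is $C\kappa^5$-Lipschitz, $\|\nabla F_{ij}-\nabla F\|\le C\kappa^5$, and $F(0)-\inf F\le\Delta+C\kappa^4$.
\end{theorem}

Two independently sampled clients give an unbiased gradient of $F$. So under Assumption~\ref{a5}, stationarity guarantees for smooth stochastic minimization transfer to \eqref{objective} at a cost polynomial in $\kappa$. For example, $K$ steps of minibatch SGD with $n$ pairs per step give the rate $\mathcal O(1/\sqrt{nK}+1/K)$ for fixed $\kappa,\Delta$ \citep{ghadimi}. Under the same assumptions, Theorem~\ref{thm:lower} rules out any comparable reformulation with one client per loss.

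\section{Conclusion}

At polynomial accuracy, federated bilevel learning costs $\tilde\Theta(\epsilon^{-3/4})$ ordinary training runs, and $\tilde\Theta(\epsilon^{-1})$ if the accuracy must be dimension-free. Coupling two clients reduces the cost to one run. We have not determined the optimal dependence on $\kappa$ or the optimal exponent under Assumption~\ref{a5}.

\begin{thebibliography}{99}\small
\bibitem[Abbe et al.(2021)]{abbe} E. Abbe, P. Kamath, E. Malach, C. Sandon, and N. Srebro. On the power of differentiable learning versus PAC and SQ learning. \emph{NeurIPS}, 2021.
\bibitem[Bae and Grosse(2020)]{bae} J. Bae and R. Grosse. Delta-STN: Efficient bilevel optimization for neural networks using structured response Jacobians. \emph{NeurIPS}, 2020.
\bibitem[Baird(1995)]{baird} L. Baird. Residual algorithms: Reinforcement learning with function approximation. \emph{ICML}, 1995.
\bibitem[Carmon et al.(2020)]{carmon} Y. Carmon, J. Duchi, O. Hinder, and A. Sidford. Lower bounds for finding stationary points I. \emph{Mathematical Programming}, 2020.
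\bibitem[Casalaina-Martin et al.(2017)]{casalaina} S. Casalaina-Martin, R. Frongillo, T. Morgan, and B. Waggoner. Multi-observation elicitation. \emph{COLT}, 2017.
\bibitem[Chen et al.(2026)]{chen} L. Chen, K. Ji, and J. Zhang. On the condition number dependency in bilevel optimization. arXiv:2511.22331, version of August 2026.
\bibitem[Di Pillo and Grippo(1979)]{dipillo} G. Di Pillo and L. Grippo. A new class of augmented Lagrangians in nonlinear programming. \emph{SIAM J. Control and Optimization}, 1979.
\bibitem[Frongillo and Kash(2021)]{frongillo} R. Frongillo and I. Kash. Elicitation complexity of statistical properties. \emph{Biometrika}, 2021.
\bibitem[Ghadimi and Lan(2013)]{ghadimi} S. Ghadimi and G. Lan. Stochastic first- and zeroth-order methods for nonconvex stochastic programming. \emph{SIAM J. Optimization}, 2013.
\bibitem[Huang et al.(2023)]{huang} M. Huang, D. Zhang, and K. Ji. Achieving linear speedup in non-IID federated bilevel learning. arXiv:2302.05412, 2023.
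\bibitem[Hub\'a\v{c}ek and Yogev(2017)]{hubacek} P. Hub\'a\v{c}ek and E. Yogev. Hardness of continuous local search: Query complexity and cryptographic lower bounds. \emph{SODA}, 2017.
\bibitem[Keil et al.(2021)]{keil} T. Keil, L. Mechelli, M. Ohlberger, F. Schindler, and S. Volkwein. A non-conforming dual approach for adaptive trust-region reduced basis approximation of PDE-constrained parameter optimization. \emph{ESAIM: M2AN}, 2021.
\bibitem[Kwon et al.(2023)]{kwon} J. Kwon, D. Kwon, S. Wright, and R. Nowak. A fully first-order method for stochastic bilevel optimization. \emph{ICML}, 2023.
\bibitem[Lambert et al.(2008)]{lambert} N. Lambert, D. Pennock, and Y. Shoham. Eliciting properties of probability distributions. \emph{EC}, 2008.
\bibitem[McMahan et al.(2017)]{mcmahan} B. McMahan, E. Moore, D. Ramage, S. Hampson, and B. Ag\"uera y Arcas. Communication-efficient learning of deep networks from decentralized data. \emph{AISTATS}, 2017.
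\bibitem[Mehra and Hamm(2021)]{mehra} A. Mehra and J. Hamm. Penalty method for inversion-free deep bilevel optimization. \emph{ACML}, 2021.
\bibitem[Nesterov and Polyak(2006)]{nesterov} Y. Nesterov and B. Polyak. Cubic regularization of Newton method and its global performance. \emph{Mathematical Programming}, 2006.
\bibitem[Osokin et al.(2017)]{osokin} A. Osokin, F. Bach, and S. Lacoste-Julien. On structured prediction theory with calibrated convex surrogate losses. \emph{NeurIPS}, 2017.
\bibitem[Pan and Yang(2026)]{pan} L. Pan and J. Yang. Optimal stochastic bilevel optimization with first-order oracles. arXiv:2610.01843, 2026.
\bibitem[Pierce and Giles(2000)]{pierce} N. Pierce and M. Giles. Adjoint recovery of superconvergent functionals from PDE approximations. \emph{SIAM Review}, 2000.
\bibitem[Tarzanagh et al.(2022)]{fednest} D. A. Tarzanagh, M. Li, C. Thrampoulidis, and S. Oymak. FedNest: Federated bilevel, minimax, and compositional optimization. \emph{ICML}, 2022.
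\bibitem[Tarzanagh et al.(2023)]{fedmsa} D. A. Tarzanagh, M. Li, P. Sharma, and S. Oymak. Federated multi-sequence stochastic approximation with local hypergradient estimation. arXiv:2306.01648, 2023.
\bibitem[Vavasis(1993)]{vavasis} S. Vavasis. Black-box complexity of local minimization. \emph{SIAM J. Optimization}, 1993.
\bibitem[Yang et al.(2023)]{simfbo} Y. Yang, P. Xiao, and K. Ji. SimFBO: Towards simple, flexible and communication-efficient federated bilevel learning. \emph{NeurIPS}, 2023.
\end{thebibliography}

\newpage
\appendix
\noindent{\Large\bf Supplementary Materials}

\section{Supporting Lemmas}

Both lemmas are standard. We include proofs to fix the constants.

\begin{lemma}\label{lem:basic}
Under Assumptions~\ref{a1} and~\ref{a2}, $\|Z^*\|,\|v^*\|\le\kappa$ and $\|\nabla\Phi\|\le2\kappa$. The maps $x\mapsto(x,y^*(x))$, $Z^*$ and $\nabla\Phi$ are Lipschitz with constants $2\kappa$, $4\kappa^3$ and $8\kappa^3$. For fixed $\|v\|\le2\kappa$, the gradient of $\cL(\cdot,\cdot,v)$ is $3\kappa$-Lipschitz, and
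\begin{equation}\label{eq:identity}
\Phi(x)=\cL(x,y^*(x),v),\qquad\nabla\Phi(x)=\big(\nabla_x\cL+Z^*(x)^\top\nabla_y\cL\big)(x,y^*(x),v).
\end{equation}
\end{lemma}
\begin{proof}
The matrix $[\nabla^2_{yy}g]^{-1}$ is bounded by $\kappa$ and is $\kappa^2$-Lipschitz in $(x,y)$. Its products with $\nabla^2_{yx}g$ and $\nabla_yf$ are therefore bounded by $\kappa$ and are $2\kappa^2$-Lipschitz. The claims on $y^*,Z^*,v^*$ and $\nabla\Phi=\nabla_xf+Z^{*\top}\nabla_yf$ follow. The gradient of $\cL(\cdot,\cdot,v)$ is $(1+\|v\|)$-Lipschitz. The first identity holds because $\nabla_yg(x,y^*(x))=0$, and the second is its derivative.
\end{proof}

\begin{lemma}\label{lem:reg}
Let $\nabla F$ be $L$-Lipschitz and $F(0)-\inf F\le\Delta$, where $L,\Delta\ge1\ge\delta>0$. Put $\mu=\delta^2/(16\Delta)$. If $w$ minimizes $F+\frac\mu2\|\cdot\|^2$ to error $\delta^2/(16L)$, then $\|w\|\le8\Delta/\delta$ and $\|\nabla F(w)\|\le\delta$.
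\end{lemma}
\begin{proof}
Comparison with $0$ gives $\frac\mu2\|w\|^2\le2\Delta$. This proves the norm bound and $\mu\|w\|\le\delta/2$. The regularized function is $2L$-smooth, so its squared gradient norm at $w$ is at most $4L\cdot\delta^2/(16L)=\delta^2/4$.
\end{proof}

\section{Proofs of the Propositions in Section~\ref{sec:main}}

\subsection{Proof of Proposition~\ref{prop:frontier}}

\textbf{A random federation.} Draw $t\in\{0,\dots,N-1\}$ and $\omega\in\{\pm1\}^{\{0,\dots,N\}}$ uniformly and independently. For $0\le k\le N$, let $P_k$ be the law of a type that agrees with $\omega$ up to coordinate $k$ and is uniform afterwards. These random laws form a martingale:
\begin{equation}\label{eq:mart}
\E[P_{k'}\mid\omega_{\le k}]=P_k\qquad(k\le k').
\end{equation}
Draw $m/2$ independent types from $P_t$. For each of them, add a second client whose coordinates after $t$ are negated. The resulting federation has frontier $t$, and each client has law $P_t$ given $(\omega,t)$.

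Write the losses of a run as $\ell(w;i,\xi)$. After subtracting their values at a fixed point of $\cW$, we may assume $|\ell|\le2$. Define
\[
L(w;P)=\E_{\xi\sim P}\,\frac1m\sum_i\ell(w;i,\xi),\qquad\Psi(P)=\min_{w\in\cW}L(w;P).
\]
The function $\Psi$ is concave and takes values in $[-2,2]$. For a fixed run and fixed $(\omega,t)$, Hoeffding's inequality for the $m/2$ independent pairs and a union bound over a $\delta/4$-net give
\begin{equation}\label{eq:conc}
\Pr\Big(\sup_{w}|\bar\ell(w)-L(w;P_t)|>\delta\Big)\le2(1+8/\delta)^De^{-m\delta^2/64}.
\end{equation}

\medskip\noindent\textbf{An ideal interaction.} Fix the random choices of the method. Let $N_j=N/M^j$, and let $t_j$ be $t$ rounded down to a multiple of $N_j$, so that $t_0=0$. In the ideal interaction, run $j$ is answered by a minimizer $w_j$ of $L(\cdot;P_{t_j})$, selected by a fixed rule. By induction, the first $j$ answers depend only on $(t_j,\omega_{\le t_j})$. Given $(t_J,\omega_{\le t_J})$, the frontier is uniform on four values. The ideal guess is therefore correct with probability at most $1/4$.

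\medskip\noindent\textbf{The ideal answers are nearly optimal.} Condition on $(t_{j-1},\omega_{\le t_{j-1}})$, which fixes run $j$. Then $t$ is uniform on $[t_{j-1},t_{j-1}+N_{j-1})$ and independent of the remaining signs of $\omega$. For $k\ge t_{j-1}$ put $U(k)=\E\Psi(P_k)$. By \eqref{eq:mart} and Jensen's inequality, $U$ is nonincreasing. The $M$ possible values of $t_j$ are equally likely and are spaced $N_j$ apart. Telescoping gives
\begin{equation}\label{eq:telescope}
\E\big[\Psi(P_{t_j})-\Psi(P_t)\big]\le\E\big[U(t_j)-U(t_j+N_j)\big]
=\frac{U(t_{j-1})-U(t_{j-1}+N_{j-1})}M\le\frac4M .
\end{equation}
Given $t$ and $\omega_{\le t_j}$, the answer $w_j$ is fixed, so \eqref{eq:mart} yields $\E L(w_j;P_t)=\E\Psi(P_{t_j})$. Hence the nonnegative excess $L(w_j;P_t)-\Psi(P_t)$ has mean at most $4/M$. By Markov's inequality, it exceeds $\tau/2$ with probability at most $8/(M\tau)\le1/(10J)$.

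Given $(\omega,t)$, the ideal runs do not depend on the sampled types. By \eqref{eq:conc} and the condition on $m$, each has uniform deviation at most $\tau/4$ except with probability $1/(10J)$. With probability at least $4/5$, all $J$ ideal answers are thus $\tau$-optimal for the actual average losses.

Let the solver answer run $j$ with the selected minimizer of $L(\cdot;P_{t_j})$ if that point is $\tau$-optimal, and with an exact minimizer of $\bar\ell$ otherwise. This solver is always valid. Against it, the method succeeds with probability at most $1/4+1/5<1/2$. Averaging gives one fixed federation with the same bound.

\medskip\noindent\textbf{The Gibbs solver.} Let $G_P$ be the Gibbs law for the loss $L(\cdot;P)$. Replace $\Psi$ by
\[
\Psi(P)=-\beta^{-1}\log\int e^{-\beta L(w;P)}\,d\nu(w),
\]
which is again concave with values in $[-2,2]$. Draw the ideal answer from $G_{P_{t_j}}$ with fresh randomness. The ideal success bound is unchanged, and \eqref{eq:telescope} holds after conditioning also on the earlier answers. By the definition of $G_P$,
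\[
\beta^{-1}\mathrm{KL}(G_P\,\|\,G_{P'})=\Psi(P)-\Psi(P')+\E_{w\sim G_P}\big[L(w;P')-L(w;P)\big].
\]
For $(P,P')=(P_{t_j},P_t)$, the last term has mean zero by \eqref{eq:mart}. Pinsker's inequality bounds the mean total variation distance between the two laws by $\sqrt{2\beta/M}\le1/(20J)$.

Changing a loss uniformly by at most $\delta$ changes its Gibbs law by at most $2\beta\delta$ in total variation. Apply \eqref{eq:conc} with $\delta=1/(40\beta J)$. The mean distance from $G_{P_t}$ to the actual Gibbs law is then at most $1/(20J)+1/(10J)$. Coupling the ideal and actual answers run by run, the two interactions differ with probability at most $1/5$. We conclude as before.\qed

\subsection{Proof of Proposition~\ref{prop:embed}}

Let $\sigma\in\{\pm1\}^T$ list the binary digits of $t$, most significant first, with $-1$ for the digit $0$. The integers whose digits begin with a string $u$ form an interval $[u^-,u^+)$. Since $\theta_k^2=\mathbf 1\{k\le t\}$,
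\begin{equation}\label{eq:prefix}
(\theta_{u^-}-\theta_{u^+})(\theta_{u^-}+\theta_{u^+})=\mathbf 1\{u\text{ is a prefix of }\sigma\}.
\end{equation}
The upper level will supply the first factor and the lower level the second. Steps 1 to 4 prove (a) and (b), and Step 5 proves (c).

\medskip\noindent\textbf{Step 1: A valley that spells out $\sigma$.} Write $x=(s,z)\in\R\times\R^T$. Let $A(a)=a^{2/5}(S(a)+9S(a-4))$ for $a>0$ and $A(a)=0$ otherwise. This function is smooth and nondecreasing. For a string $u$, define the curve
\[
\gamma_u(s)=\big(u_jA(s-j)\big)_{j\le|u|}.
\]
For $1\le k\le4$ and $a\ge1$ we have $|A^{(k)}(a)|\le Ca^{2/5-k}$. Summing squares gives
\begin{equation}\label{eq:curve}
\|\gamma_u^{(k)}(s)\|\le C\ \text{ for all }s,\qquad
\|\gamma_u^{(k)}(s)\|\le Ca^{9/10-k}\le C(a^{2/5})^{1-k}\ \text{ if }s-|u|\ge a\ge1 .
\end{equation}
Put $e=z-\gamma_\sigma(s)$. For $j\in\mathbb Z$, let $E_j$ be the norm of the coordinates of $e$ with index at most $j$. Thus $E_j$ is nondecreasing in $j$ and vanishes for $j\le0$. Define
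\[
\Gamma(a)=S\Big(\frac{a-2}{10}\Big),\quad\pi(a)=\Gamma(a)-\Gamma(a-1),\quad
h(\rho)=S\Big(\frac{8\rho-1}3\Big),\quad h_*(\rho)=S\Big(\frac{\rho^2}{100}\Big).
\]
The window $\pi$ is positive exactly on $(2,13)$, and $\sum_{i\in\mathbb Z}\pi(a-i)=1$. Let $r_l=2^{2l/5}$ and $l_{\max}=\lfloor\log_2T\rfloor$. For a constant $\Lambda\ge1$, set
\begin{equation}\label{eq:Q}
Q(s,e)=\sum_{i\in\mathbb Z}\pi(s-i)\,h_*(E_{i+2})+\Lambda\sum_{l=0}^{l_{\max}}2^l\sum_{i\in\mathbb Z}\pi(2^{-l}s-i)\,h(E_{i2^l}/r_l).
\end{equation}
We call the terms of the first sum \emph{base checks}, and the others \emph{checks of scale $l$}. Together they penalize a wrong digit roughly in proportion to how long ago it was written. Only $\mathcal O(1)$ checks per scale are active at any $s$, which will keep $f^\xi$ Lipschitz.

With $\varsigma(a)=aS(a)$, define
\begin{gather*}
V(s)=\sqrt{1+(s-T-3)^2},\qquad B(s,z)=\sum_{j=1}^T\varsigma\big(|z_j|-A(s-j)\big),\\
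\phi(s,z)=V(s)+B(s,z)+Q(s,z-\gamma_\sigma(s)).
\end{gather*}
Then $\phi\ge0$ and $\phi(0)\le T+4$. The function $B$ is smooth, because $\varsigma(|z|-A)=\varsigma(z-A)+\varsigma(-z-A)$ for $A\ge0$. The first three derivatives of $\varsigma$ are bounded, and $\sum_j|A^{(k)}(s-j)|\le C$ for $k=2,3$. With \eqref{eq:curve}, this gives
\begin{equation}\label{eq:known}
\|\nabla(V+B)\|\le C\sqrt T,\qquad\|\nabla^2(V+B)\|,\ \|\nabla^3(V+B)\|\le C .
\end{equation}

\medskip\noindent\textbf{Step 2: Every approximate stationary point reveals $\sigma$.} Fix $\Lambda$ so that
\begin{equation}\label{eq:Lambda}
\Lambda\,\big(h(1/3)-h(1/6)\big)\min_{[3,9]}\Gamma'\ge2 .
\end{equation}
Suppose $\|\nabla\phi(s,z)\|\le c_0$, where $c_0<1$ is a small absolute constant. We show that $\operatorname{sign}(z_j)=\sigma_j$ for all $j$.

The $z$-gradients of $B$ and of all checks have a common sign pattern: coordinate $j$ is zero or has the sign of $e_j$. They cannot cancel, so each of them, and also $\nabla_eQ$, has norm at most $c_0$. Since $\varsigma'=1$ on $[1,\infty)$, we get
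\begin{equation}\label{eq:box}
|z_j|<A(s-j)+1\qquad\text{for all }j .
\end{equation}
Let $\partial_sQ$ denote the derivative at fixed $e$. We have $\partial_s\phi=V'+\partial_sB+\partial_sQ-\langle\nabla_eQ,\gamma_\sigma'\rangle$ and $|\partial_sB|\le\|\gamma_\sigma'\|\,\|\nabla_zB\|$. For small $c_0$, it follows that
\begin{equation}\label{eq:balance}
|V'(s)+\partial_sQ|\le1/10 .
\end{equation}
Write $h_{*,i}=h_*(E_{i+2})$ and $h_{l,i}=h(E_{i2^l}/r_l)$. Summation by parts gives
\begin{equation}\label{eq:abel}
\partial_sQ=\sum_i\Gamma'(s-i)(h_{*,i}-h_{*,i-1})+\Lambda\sum_l\sum_i\Gamma'(2^{-l}s-i)(h_{l,i}-h_{l,i-1}).
\end{equation}
Every term is nonnegative. Hence \eqref{eq:balance} implies $s\le T+4$ and $\partial_sQ\le1.1$.

The $z$-gradient of the check $(l,i)$ has norm at least $\pi(2^{-l}s-i)\,h'(E_{i2^l}/r_l)$, because $\Lambda2^l\ge r_l$. The functions $\pi$ on $[3,9]$ and $h'$ on $[1/6,1/3]$ have positive minima. So for small $c_0$,
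\begin{equation}\label{eq:gap}
2^{-l}s-i\in[3,9]\quad\Longrightarrow\quad E_{i2^l}/r_l\notin[1/6,1/3].
\end{equation}

We prove by downward induction on $l$ that
\begin{equation}\label{eq:induct}
E_j\le r_l/6\qquad\text{for all }j\le s-4\cdot2^l .
\end{equation}
For $l=l_{\max}+1$ this holds because $s-4\cdot2^l<0$. Assume it for $l+1$, and choose $i$ with $2^{-l}s-i\in[8,9)$. Then $E_{i2^l}\le r_{l+1}/6<r_l/3$, so \eqref{eq:gap} gives $E_{i2^l}<r_l/6$. If $E_{(i+5)2^l}>r_l/3$, the terms $i+1,\dots,i+5$ of scale $l$ in \eqref{eq:abel} sum to at least $2$ by \eqref{eq:Lambda}. This contradicts $\partial_sQ\le1.1$. By \eqref{eq:gap} again, $E_{(i+5)2^l}<r_l/6$. Since $(i+5)2^l>s-4\cdot2^l$, the induction is complete.

For $l=0$ we obtain $E_j\le1/6$ for $j\le s-4$. At most four indices lie in $(s-4,s)$, and by \eqref{eq:box} each has $|e_j|<2\cdot4^{2/5}+1<4.49$. Hence $E_j<9$ for all $j<s$.

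We now use the base checks. Choose $\rho_0\in(0,1/8]$ with $h_*(\rho_0)\max\Gamma'\le1/100$. The set $\mathcal K=[3,4]\cup\{\Gamma'\ge1/100\}$ is a compact subset of $(2,12)$, so $\pi$ has a positive minimum on it. Likewise, $h_*'$ has a positive minimum on $[\rho_0,9]$. If $s-i\in\mathcal K$, then $E_{i+2}<9$ and $\pi(s-i)h_*'(E_{i+2})\le c_0$. For small $c_0$ this forces $E_{i+2}<\rho_0$.

Taking $s-i\in[3,4)$ shows that $E_j<1/8$ for all $j\le s-2$. Thus $h_{l,i}=0$ whenever $\Gamma'(2^{-l}s-i)\ne0$, and the second sum in \eqref{eq:abel} vanishes. In the first sum, the terms with $s-i\in\mathcal K$ contribute at most $h_*(\rho_0)\max\Gamma'\le1/100$. The others contribute at most $1/100$, since the increments of $h_{*,i}$ sum to at most $1$. By \eqref{eq:balance}, $|V'(s)|\le0.12$, and so $s\ge T+2$. Therefore $\|e\|=E_T<1/8$ and $A(s-j)\ge1$ for all $j$, which proves the claim.

\medskip\noindent\textbf{Step 3: Writing $\phi$ with $\mathcal O(\log T)$ products.} Let a check $\mathsf c$ read $E_j$, where $j$ is truncated to $[0,T]$. For each $u\in\{\pm1\}^j$, define the bump
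\[
\psi_{\mathsf c,u}(s,z)=\pi(2^{-l}s-i)\Big[1-h\big(\|z_{\le j}-\gamma_u(s)\|/r_l\big)\Big].
\]
For a base check, use $l=0$ and $h_*$ in place of $h$. Define $\tilde\psi_{\mathsf c,u}$ by the same product with slightly wider fixed smooth cutoffs, so that it equals $1$ on the support of $\psi_{\mathsf c,u}$. We choose its support inside
\[
\big\{2^{-l}s-i\in(1,14),\ \|z_{\le j}-\gamma_u(s)\|<r_l\big\},
\]
with $11$ in place of $r_l$ for a base check. On the support of a check of scale $l$ we have $s-j>2^l$. So \eqref{eq:curve} and the chain rule bound the $k$-th derivatives of both bumps by $Cr_l^{-k}$ for $0\le k\le4$. For base checks, this follows from the first bound in \eqref{eq:curve}.

Group the pairs $(\mathsf c,u)$ of scale $l$ by $(l,\ i\bmod13)$. Group the base pairs by $i\bmod13$ and the last six digits of $u$ (all of $u$ if it is shorter). There are $\mathcal O(1)$ groups per scale, and $q\le C\log(2T)$ groups in total. Within a group, the supports of the $\tilde\psi_{\mathsf c,u}$ are disjoint, for the following reasons.
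\begin{itemize}
\item Different values of $i$ have disjoint windows.
\item At scale $l$ and equal $i$, the curves of distinct strings are at distance at least $2A(2^l)\ge2r_l$.
\item For base checks with equal $i$, two strings in one group differ at an index at most $i-4$. Their curves are at distance at least $2A(5)>22$.
\end{itemize}
For the $k$-th group, define
\[
X_k(x;\xi)=\sum_{(\mathsf c,u)}(\xi_{u^-}-\xi_{u^+})\psi_{\mathsf c,u}(x),\qquad
Y_k(x;\xi)=\sum_{(\mathsf c,u)}(\xi_{u^-}+\xi_{u^+})\tilde\psi_{\mathsf c,u}(x).
\]
These locally finite sums are linear in $\xi$ and satisfy the same derivative bounds as the bumps. Let $l_k$ be the scale of group $k$. Put $\Lambda_k=1$ for base groups and $\Lambda_k=\Lambda$ otherwise. Disjointness, \eqref{eq:prefix} and $\sum_i\pi(a-i)=1$ give
\begin{equation}\label{eq:bilinear}
\phi(x)=V+B-\sum_{k=1}^q\Lambda_k2^{l_k}X_k(x;\theta)Y_k(x;\theta)+\text{const}.
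\end{equation}

\medskip\noindent\textbf{Step 4: The clients.} Let $\lambda=T^{-1/3}$ and $\rho_k=\lambda2^{l_k/3}\in[\lambda,1]$. For a small constant $\eta>0$, set
\begin{align*}
g^\xi(x,y)&=\frac34\Big[\frac12\|y\|^2-\eta\sum_k\rho_k^2\,Y_k(x/\lambda;\xi)\,\Pi_{\rho_k}(y_k)\Big],\\
f^\xi(x,y)&=\eta^2\lambda^3(V+B)(x/\lambda)-\eta\sum_k\Lambda_k\rho_k\,X_k(x/\lambda;\xi)\,\Pi_{\rho_k}(y_k).
\end{align*}
Note that $\lambda r_{l_k}=\rho_k2^{l_k/15}$. Take $n_1$ derivatives in $x$ and $n_2$ in $y_k$, with $n_1+n_2\le4$. The $k$-th terms of $g^\xi$ and $f^\xi$ are then bounded, respectively, by
\[
C\eta\,\rho_k^{3-n_1-n_2}\,2^{-n_1l_k/15}\qquad\text{and}\qquad C\eta\,\rho_k^{2-n_1-n_2}\,2^{-n_1l_k/15}.
\]
For $n_1\ge1$, the last factor is summable over $k$. For $n_1=0$ and $n_2\ge2$, the derivative of the sum is a diagonal tensor, whose norm is its largest absolute entry. For $(n_1,n_2)=(0,1)$, we use $\sum_k\rho_k\le C$.

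Consequently, the sum in $g^\xi$ has derivatives of orders $1,2,3$ bounded by $C\eta$, and of order $4$ bounded by $C\eta/\lambda$. Using \eqref{eq:known} and $\lambda^2\sqrt T\le1$, the function $f^\xi$ has derivatives of orders $1,2$ bounded by $C\eta$, and of order $3$ bounded by $C\eta/\lambda$. For small $\eta$, Assumptions~\ref{a1} to~\ref{a3} hold with $\kappa=2$.

By linearity, the averages $f,g$ are obtained by replacing $\xi$ with $\theta$. The point with coordinates $y_k=\eta\rho_k^2Y_k(x/\lambda;\theta)$ satisfies $|y_k|<\rho_k$, so the cutoffs are the identity near it. It is stationary for $g(x,\cdot)$ and hence equals $y^*(x)$. By \eqref{eq:bilinear},
\[
\Phi(x)=\eta^2\lambda^3\phi(x/\lambda)+\text{const}.
\]
The initial gap is at most $\eta^2(T+4)/T\le1$, and $\|y^*(0)\|\le C\eta\le1$. Let $\hat t(x)$ be the integer whose digits are the signs of $z$. By Step 2, $\|\nabla\Phi(x)\|\le c_0\eta^2\lambda^2$ implies $\hat t(x)=t$. This proves (a).

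For (b), replace $\eta$ by $\eta\lambda$. The bounds above now give Assumption~\ref{a5} as well, and the threshold becomes $c_0\eta^2\lambda^4$.

\medskip\noindent\textbf{Step 5: Unrestricted dimension.} Index $x$ by the strings of length at most $T$, and $y$ by the nonempty ones. Let $u'$ be $u$ without its last digit. Put $\bar x=\Pi_R(x)$ and $\bar y=\Pi_R(y)$, where $R\ge1$ is chosen below. Let $\Theta=2+\arctan$ and $\zeta(a)=S(2a)-S(-2a)$. Before rescaling, define
\begin{align*}
g^\xi&=\frac34\Big[\frac12\|y\|^2-\eta\sum_{u\ne\emptyset}(\xi_{u^-}+\xi_{u^+})\bar x_{u'}\bar y_u\Big],\\
f^\xi&=\frac14\Hub_R(x)-\Theta(\bar x_\emptyset)-\sum_{u\ne\emptyset}(\xi_{u^-}-\xi_{u^+})\,\zeta(y_u/\eta)\,S(2\bar x_{u'}-1)\,\Theta(\bar x_u).
\end{align*}
The sum in $g^\xi$ is a bilinear form of norm at most $2\sqrt2$ in $(\bar x,\bar y)$. Its $k$-th derivative in $(x,y)$ is thus at most $CR^{2-k}$ for $k\le3$. Fix a small absolute $\eta$. Then $g$ is strongly convex in $y$, and $y^*_u=\eta(\theta_{u^-}+\theta_{u^+})\bar x_{u'}$, since this point has norm at most $4\eta R<R$.

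If $u$ is not a prefix of $\sigma$, one factor in \eqref{eq:prefix} vanishes, and so does the term $u$ of $f(x,y^*(x))$. If $u$ is a prefix, then $|\theta_{u^-}|=1$ and $\theta_{u^+}=0$. In that case $\theta_{u^-}\zeta(\theta_{u^-}\bar x_{u'})=1$ whenever $\bar x_{u'}\ge1/2$. Writing $u_j$ for the prefix of length $j$, the hyper-objective is
\[
\phi(x)=\frac14\Hub_R(x)-\Theta(\bar x_{u_0})-\sum_{j=1}^TS(2\bar x_{u_{j-1}}-1)\Theta(\bar x_{u_j}).
\]
The gradient of $\phi-\frac14\Hub_R$ is at most $C_0\sqrt T$, with $C_0$ independent of $R$. Take $R=4(C_0+1)\sqrt T$, and suppose $\|\nabla\phi(x)\|<1/4$. Then $\|x\|<R$, so $\Pi_R$ is the identity near $x$. If $j$ were the first index with $x_{u_j}<1$, we would have
\[
\partial_{u_j}\phi\le\frac{x_{u_j}}4-\frac1{1+x_{u_j}^2}\le-\frac14 ,
\]
a contradiction. Hence $x_\sigma\ge1$. Every other string $u$ of length $T$ has $\partial_u\phi=x_u/4$, so $|x_u|<1$. The largest coordinate of length $T$ therefore identifies $t$.

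In $f^\xi$, at most $CR^2$ terms have $\bar x_{u'}>1/2$, and each variable occurs in at most three terms. As a function of $(\bar x,y)$, the sum thus has gradient at most $CR$ and Hessian at most $C$. These bounds survive composition with $\Pi_R$. Finally, pass to $cR^{-2}f^\xi(Rx,Ry)$ and $R^{-2}g^\xi(Rx,Ry)$. Assumptions~\ref{a1} to~\ref{a3} hold with $\kappa=2$. Assumption~\ref{a4} holds because $y^*(0)=0$ and $\phi(0)-\inf\phi\le4(T+1)\le R^2$. The gradient threshold becomes $c/(4R)$, which proves (c).\qed

\subsection{Proof of Proposition~\ref{prop:model}}

Let $y'=\hat y+\hat Z(x'-x)$. By Lemma~\ref{lem:basic}, $\|\hat Z\|,\|\hat v\|\le2\kappa$ and
\[
\|y'-y^*(x')\|\le2R^2+2\kappa^3R^2\le4\kappa^3R^2,\qquad\|\hat Z-Z^*(x')\|\le5\kappa^3R .
\]
The residual $r(x')=\nabla_y\cL(x',y^*(x'),\hat v)$ is $6\kappa^2$-Lipschitz, and $r(x)=\nabla^2_{yy}g\,(v^*(x)-\hat v)$ has norm at most $R$. Hence $\|r(x')\|\le7\kappa^2R$. Apply \eqref{eq:identity} with $v=\hat v$ and expand $\cL$ around $y^*(x')$:
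\begin{align*}
|\hat\Phi(x')-\Phi(x')|&\le7\kappa^2R\cdot4\kappa^3R^2+\tfrac{3\kappa}2(4\kappa^3R^2)^2\le52\kappa^5R^3,\\
\|\nabla\hat\Phi(x')-\nabla\Phi(x')\|&\le(1+\|\hat Z\|)\,3\kappa\,\|y'-y^*(x')\|+\|\hat Z-Z^*(x')\|\,\|r(x')\|\le71\kappa^5R^2 .
\end{align*}
The first line uses $\kappa^2R\le1$.\qed

\section{Complexity Proofs}

\begin{proof}[\bf Proof of Theorem~\ref{thm:lower}]
Take the smallest $M$ allowed in Proposition~\ref{prop:frontier}, so that $T=2+J\log_2M\le CJ\log(2J/\tau)$. Give the clients the functions from Proposition~\ref{prop:embed}, and turn the output $x$ into the guess $\hat t(x)$. On some federation, this guess is wrong with probability greater than $1/2$. Whenever it is wrong, $\|\nabla\Phi(x)\|^2\ge cT^{-\alpha}$. Cases (a), (b) and (c) give the three exponents. For the Gibbs solver, $T\le CJ\log(2\beta J)$, and the argument is the same.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:upper}]
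We first check the runs. The ball in Run 1 contains $y^*(x)$. Initially this follows from Assumption~\ref{a4}, and later from $\kappa R+R^2\le1$. By Assumption~\ref{a3}, the losses are $3$-Lipschitz on this ball. Objective error $R^4/(2\kappa)$ gives $\|\hat y-y^*(x)\|\le R^2$.

The ball in Run 2 contains the unconstrained minimizer. By the proof of Lemma~\ref{lem:basic}, its two blocks are within $2\kappa^2R^2\le R/2$ of $Z^*(x)$ and $v^*(x)$. Objective error $R^2/(8\kappa)$ adds at most $R/2$. The radius and the Lipschitz constant are both $\mathcal O(\kappa\sqrt p)$. Proposition~\ref{prop:model} now applies, with errors $\delta R/100$ in value and $\delta/100$ in gradient.

Let $\cM$ be the average loss of Run 3. We need only
\begin{equation}\label{eq:weak}
\cM(x^+)\le\cM(x)+\frac{\delta R}{100},\qquad\text{and}\qquad\|\nabla\cM(x^+)\|\le\frac\delta2\ \text{ if }\|x^+-x\|<\frac R2 .
\end{equation}
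The client losses are $\mathcal O(\kappa^2)$-Lipschitz, and $\nabla\cM$ is $L_{\cM}$-Lipschitz with $L_{\cM}=\mathcal O(\kappa^3)$. If the second condition failed, a feasible gradient step of length $\min\{R/2,\delta/(2L_{\cM})\}$ would decrease $\cM$ by at least $\delta/4$ times that length. So objective error $c\delta\min\{R,\delta/\kappa^3\}$ implies \eqref{eq:weak}. After normalization, all three accuracies follow from $\tau=p^{-1}(\epsilon/(2\kappa))^C$.

If $\|x^+-x\|\ge R/2$, then
\[
\Phi(x^+)\le\Phi(x)+\frac{3\delta R}{100}-\frac{\delta R}{16}\le\Phi(x)-\frac{\delta R}{32}.
\]
This happens at most $32\Delta/(\delta R)=\mathcal O(\kappa^{5/2}\Delta\epsilon^{-3/4})$ times. At termination, $\|\nabla\Phi(x^+)\|\le\delta/2+\delta/4+\delta/100\le\delta$.

For the second claim, take $R=\delta/(32\kappa^2)$. Perform Run 1, and Run 2 for the last column only, on a ball of radius $\kappa$. The mean of the vectors $\nabla_x\cL_i(x,\hat y,\hat v)$ is within $3\kappa R^2+R\le\delta/8$ of $\nabla\Phi(x)$. A third run, with squared distance to these vectors as the loss on a ball of radius $3\kappa$, gives $d$ with $\|d-\nabla\Phi(x)\|\le\delta/4$. None of these accuracies depends on the dimension.

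Stop if $\|d\|\le3\delta/4$, in which case $x$ is $\epsilon$-stationary. Otherwise move to $x-d/(8\kappa^3)$. This step moves $y^*$ by at most $1/2$, so the next Run 1 is valid. It decreases $\Phi$ by at least $\|d\|^2/(48\kappa^3)\ge c\epsilon/\kappa^3$, which gives the stated count.
\end{proof}

\begin{proof}[\bf Proof of Corollary~\ref{cor}]
If $J\log(2J/\tau)\le c\epsilon^{-3/4}$ for a small $c$, the instance in Theorem~\ref{thm:lower} has $p,q\le1/\epsilon$ and forces an error above $\epsilon$. This proves (i) and the lower bound in (ii). Exponent $1$ gives the lower bound in (iii). The upper bounds follow from Theorem~\ref{thm:upper}.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:pair}]
Let $a,b$ be the averages of $a_i,b_i$, and let $H=\nabla^2_{yy}g(x,y)$. Strong convexity gives $\|y-y^*(x)\|\le\kappa\|a\|$, and therefore $f(x,y)\ge\Phi(x)-\kappa\|a\|$.

\medskip\noindent\emph{One pair run.} Use the losses $f_i+\Lambda\langle a_i,a_j\rangle+\frac\mu2\|x\|^2$ with $\mu=\epsilon/(16\Delta)$. Their average is $f+\Lambda\|a\|^2+\frac\mu2\|x\|^2$. It is at least $\Phi(x)+\frac\mu2\|x\|^2-\kappa^2/(4\Lambda)$, and it equals $\Phi(x)+\frac\mu2\|x\|^2$ at $y=y^*(x)$. Take $\Lambda=64\kappa^5/\epsilon$ and a ball of radius $C\kappa\Delta/\sqrt\epsilon$. This ball contains $(x_\mu,y^*(x_\mu))$ for a minimizer $x_\mu$ of $\Phi+\frac\mu2\|\cdot\|^2$. An answer with objective error $\epsilon/(256\kappa^3)$ then satisfies Lemma~\ref{lem:reg} for $\Phi$, with $L=8\kappa^3$ and $\delta=\sqrt\epsilon$. The radius and Lipschitz constants are polynomial in $\kappa\Delta/\epsilon$, which proves the first claim.

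\medskip\noindent\emph{Regularity of \eqref{eq:pair}.} The vectors $\bar v$, $\Pi_{R_0}(a_i)$, $b_i$ and $\nabla\Hub_{R_0}$ have norm $\mathcal O(\kappa)$, and $\|a_i-a_j\|\le2$. The Jacobian of $a_i$ is bounded by $1$ and is $1$-Lipschitz. By Assumption~\ref{a5}, the Jacobian of $b_i$ is bounded by $C\kappa$ and is $C\kappa$-Lipschitz. So all terms except the last have gradients that are bounded by $C\kappa^5$ and are $C\kappa^5$-Lipschitz. The last term is $\Lambda_2$-smooth and is the same for all pairs.

By Jensen's inequality, the bracket in \eqref{eq:pair} averages to at least $\Hub_{R_0}(a)-\frac12\ge\|a\|-1$. Hence $F\ge\Phi-C\kappa^4$. At the origin $\|a\|\le1$, so $F(0)\le\Phi(0)+C\kappa^4$. This proves the bound on the gap.

\medskip\noindent\emph{The cutoffs are inactive near stationarity.} Let $\delta=\|\nabla F(x,y,v)\|$. Since $\|\nabla\Phi\|\le2\kappa$, we may assume $\delta\le1/(100\kappa)$. Let $F^0$ be the average of the first three terms of \eqref{eq:pair}. Then $\|\nabla_yF^0\|\le C\kappa^2$ and $\|\nabla_vF^0\|\le C\kappa$, with constants independent of $\Lambda_1,\Lambda_2$.

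Suppose $\|a\|\ge3\kappa$, and write $a_{ij}=(a_i+a_j)/2$. Then $\nabla\Hub_{R_0}(a_{ij})=c_{ij}a_{ij}$ with $c_{ij}\le1$. Since $\|a_{ij}-a\|\le1$, we also have $c_{ij}\|a\|\ge3\kappa$. The derivative of the bracket along the $y$-direction $a/\|a\|$ is at least
\[
c_{ij}\|a\|/\kappa-1-\tfrac12\ge1 .
\]
For large $\Lambda_1$ this contradicts $\delta\le1$. So $\|a\|<3\kappa$, and all $\|a_i\|<R_0$. In a neighborhood of the point,
\[
F=f-\langle\bar v,a\rangle+\tfrac12\|b\|^2+\tfrac{\Lambda_1}2\|a\|^2+\tfrac{\Lambda_2}2(\|v\|-2\kappa)_+^2 .
\]
The $y$-gradient now gives $\|a\|\le C\kappa^3/\Lambda_1\le1/(100\kappa)$.

If $\|v\|\ge3\kappa$, then $\|\nabla_vF\|\ge\Lambda_2\kappa-C\kappa>\delta$. If $2\kappa\le\|v\|<3\kappa$, then $\|Hv\|\ge2$ and
\[
\langle\nabla_vF,v\rangle\ge-\|a\|\|v\|+\|Hv\|(\|Hv\|-1)>1>\delta\|v\| .
\]
Both cases are impossible, so $\|v\|<2\kappa$.

\medskip\noindent\emph{The hypergradient.} At this point $b=\nabla_y\cL(x,y,v)$, the Jacobian of $b$ in $(x,y)$ has norm at most $3\kappa$, and
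\[
\nabla_vF=-a-Hb,\qquad\nabla_yF=b+(\nabla_yb)^\top b+\Lambda_1Ha .
\]
The first identity gives $\|b\|\le\kappa(\delta+\|a\|)$. The second then gives $\Lambda_1\|a\|\le5\kappa^3(\delta+\|a\|)$. Since $\Lambda_1\ge10\kappa^3$, we obtain
\[
\Lambda_1\|a\|\le10\kappa^3\delta,\qquad\|a\|\le\delta,\qquad\|b\|\le2\kappa\delta .
\]
From $\nabla_xF=\nabla_x\cL+(\nabla_xb)^\top b+\Lambda_1\nabla^2_{xy}g\,a$, it follows that $\|\nabla_x\cL(x,y,v)\|\le C\kappa^3\delta$. Finally, \eqref{eq:identity} and $\|y-y^*(x)\|\le\kappa\delta$ yield
\[
\|\nabla\Phi(x)\|\le\|\nabla_x\cL(x,y,v)\|+\kappa\|b\|+(1+\kappa)\,3\kappa\cdot\kappa\delta\le C\kappa^3\delta .\qedhere
\]
\end{proof}

\end{document}
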